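# Universal Filtering via Noncausal Denoising in White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study causal estimation of an arbitrary, possibly unbounded, real-valued signal in white Gaussian noise of known variance $\sigma^2$. We show that any noncausal denoiser that is defined at all noise levels above $\sigma$, and obeys a linear growth condition, can be turned into a causal filter. If the denoiser has mean-squared error (MSE) $r_\gamma(x)$ on a signal $x$ of length $n$ at noise variance $1/\gamma$, then the MSE of the filter on the same signal is at most**

$$\sigma^2\Big(1-\exp\Big(-\int_0^{1/\sigma^2}r_\gamma(x)\,d\gamma\Big)\Big)+\sigma^2\,\frac{\log n+3}{n}.$$

**The first term is the classical relation between the causal and noncausal Wiener errors. Here it is a bound for nonlinear denoisers and for every individual signal. Neither term can be improved in general. The coefficient of $\log n$ is optimal, and for any source vector of finite variance, the first term gives the limiting causal minimum MSE of independent copies in the worst orthonormal basis. The filter is an explicit function of a sequential probability assignment, and its error is controlled by the code length of the noisy signal, both in expectation and almost surely. We do not claim that the assignment is efficiently computable for every denoiser.**

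***Index Terms*—Causal estimation, denoising, individual sequences, sequential probability assignment, universal filtering, Wiener filtering.**

## I. Introduction

WIENER'S theory [1] tells us both how to remove noise from a signal and how much is lost by doing so causally. Suppose a stationary Gaussian signal is observed in white Gaussian noise. Let $r_\gamma$ be its noncausal minimum mean-squared error (MMSE) when the noise variance is $1/\gamma$. By the Kolmogorov–Szegő formula [2], its causal MMSE at noise variance $\sigma^2$ is

$$W\Big(\int_0^{1/\sigma^2}r_\gamma\,d\gamma\Big),\qquad\text{where } W(u)\triangleq\sigma^2(1-e^{-u}).\tag{1}$$

Throughout, a *filter* is a causal estimator, a *denoiser* is a noncausal one, and we call $\gamma$ the signal-to-noise ratio (SNR).

This theory has two restrictions. It needs a stationary stochastic model of the signal, and it covers only linear estimators. Many of the best denoisers, such as wavelet shrinkage [3], are nonlinear and come with guarantees for deterministic signals. Spectral factorization cannot make them causal.

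Moon and Weissman [4] removed the first restriction. Knowing the variance of a bounded noise, their filter comes within $O(\log n/n)$ of the best finite-duration impulse response (FIR) filter on every bounded signal. Garber and Hazan [5] obtained adaptive regret and a lower running time. At the end of [4], the authors ask about competing with general nonlinear schemes, as had been done without causality in [6]. They note that their loss estimate depends on linearity and suggest that channel inversion may be needed.

We remove both restrictions when the noise is Gaussian. Given a denoiser that obeys a growth condition, we construct one filter whose error on every individual signal is at most (1), evaluated with the denoiser's errors on that signal, plus $\sigma^2(\log n+3)/n$. The denoiser is first converted into a probability assignment for the noisy signal. Any such assignment is then converted into a filter, with no tuning parameter and no channel inversion. We also prove that both terms of the bound are optimal.

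Two lines of research are closest to this work. The first derives filters from predictors. For finite alphabets this was done in [7]. More recently, [8] bounded the excess loss of filters built from sequential probability assignments by the square root of a normalized relative entropy. Both invert the channel matrix.

The second line relates information to estimation. In continuous time, Duncan's theorem [9] and the I-MMSE formula show that the causal MMSE is the SNR-average of the noncausal MMSE [10]. This extends to mismatched filters [11] and to deterministic signals [12]. In discrete time, [10, Th. 9] gives an inequality that amounts to replacing $W(u)$ by the larger $\sigma^2u$. For a known prior, the sharper upper bound (1) follows from the I-MMSE formula and Stam's inequality [13]. The passage from denoisers to densities is also known, from mismatched estimation [14] and diffusion models [15], [16]. To our knowledge, the following are new: the filter itself, the fact that one filter obeys (1) on all individual signals at once, the exact overhead, and the attainability of (1) for every source.

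Section II states the problem and the main results. Section III derives the filter and Section IV analyzes it. Section V proves the optimality of (1) in a stochastic setting. Sections VI and VII contain discussion and examples, and Section VIII concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation, Filter Description, and Main Result

### A. Problem Formulation

Let $\{x_t\}_{t\ge1}$ be any real sequence, and let

$$Y_t=x_t+N_t,$$

where the $N_t$ are independent $\mathcal N(0,\sigma^2)$ variables. We write $x=(x_1,\dots,x_n)$ and $Y^t=(Y_1,\dots,Y_t)$, and denote the law of $Y^n$ by $P_x$. Logarithms are natural. A filter $\hat{\mathbf X}$ is a sequence of measurable maps $\hat X_t(Y^t)$, and its expected MSE is

$$L_n(\hat{\mathbf X},x)=\frac1n\sum_{t=1}^nE\big(x_t-\hat X_t(Y^t)\big)^2 .$$

A *probability assignment* $Q$ is a sequence of measurable conditional densities $q_t(y\mid y^{t-1})$ with values in $(0,\infty)$. We put $Q(y^t)=\prod_{i\le t}q_i(y_i\mid y^{i-1})$ and regard $-\log Q(y^t)$ as a code length. Every positive density on $\mathbb R^n$ has this form outside a null set. The relative entropy $D(P_x\|Q)$ refers to the first $n$ samples.

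A *denoiser* is a jointly measurable family $f_\gamma:\mathbb R^n\to\mathbb R^n$, $0<\gamma\le1/\sigma^2$, such that

$$\|f_\gamma(y)\|\le C_f(1+\gamma\|y\|)\tag{2}$$

for some finite $C_f$. This constant appears in none of our bounds. The MSE of the denoiser on $x$ at SNR $\gamma$ is

$$r_\gamma(x)=\frac1nE\big\|x-f_\gamma(x+\gamma^{-1/2}Z)\big\|^2,\qquad Z\sim\mathcal N(0,I_n).$$

### B. Description of Our Filter

Let $\omega_t$ be the volume of the unit ball of $\mathbb R^t$, with $\omega_0=1$. Let $H_t$ be the distribution function of one coordinate of a uniform point in that ball, so that

$$H_t'(u)=\frac{\omega_{t-1}}{\omega_t}(1-u^2)^{(t-1)/2},\qquad |u|<1 .$$

Let $V_t=\omega_t(t\sigma^2)^{t/2}$ be the volume of the ball of radius $\sigma\sqrt t$. Given $Q$, define

$$\rho_0=1,\qquad \rho_t=\big(V_t\,Q(Y^t)\big)^{2/(t+1)},\qquad F_t(y)=\int_{-\infty}^yq_t(u\mid Y^{t-1})\,du .$$

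Our filter $\hat{\mathbf X}^Q$ is

$$\hat X^Q_t(Y^t)=Y_t-\sigma\sqrt{t\rho_{t-1}}\;H_t^{-1}\big(F_t(Y_t)\big).\tag{3}$$

The last factor measures how far $Y_t$ lies from its predicted median. The gain $\rho_{t-1}$ measures how well the past has been compressed. The filter does not need to know $n$.

### C. Main Result

The first theorem converts compression into filtering.

**Theorem 1:** Let $Q$ be any probability assignment.

(a) For all $n$ and all $x\in\mathbb R^n$,

$$L_n(\hat{\mathbf X}^Q,x)\le\frac{n+1}{n}\,\sigma^2(1-E\rho_n)\le W\Big(\frac2nD(P_x\|Q)\Big)+\sigma^2\frac{\log n+3}{n}.$$

(b) For all $n$, all $x\in\mathbb R^n$, all $K\ge1$, and all $0<\epsilon\le1$,

$$P\Big(\frac1n\sum_{t=1}^n(x_t-\hat X_t^Q)^2>\sigma^2\Big(1-\rho_n+\epsilon+\frac1n\Big),\ \ \max_{t\le n}\rho_t\le K\Big)\le2\exp\Big(-\frac{n\epsilon^2}{2500K^4}\Big).$$

If all $q_t\le(2\pi\sigma^2)^{-1/2}$, then $\rho_t\le e$ always. For every $Q$ and every infinite signal,

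$$\limsup_{n\to\infty}\Big[\frac1n\sum_{t=1}^n(x_t-\hat X^Q_t)^2-\sigma^2(1-\rho_n)\Big]\le0\quad\text{a.s.}$$

The second theorem converts denoising into filtering.

**Theorem 2:**

(a) Fix $n$. Let $f^{(j)}$ be finitely or countably many denoisers satisfying (2), with MSEs $r^{(j)}_\gamma$ and positive weights $\pi_j$ that sum to one. There is a $Q$ such that, for all $j$ and all $x\in\mathbb R^n$,

$$L_n(\hat{\mathbf X}^Q,x)\le W\Big(\int_0^{1/\sigma^2}r^{(j)}_\gamma(x)\,d\gamma\Big)+\sigma^2\,\frac{\log n+3+2\log(1/\pi_j)}{n}.$$

(b) For every $c<1$ and all sufficiently large $n$, there is a single denoiser satisfying (2) for which every filter $\hat{\mathbf X}$ has, for some $x\in\mathbb R^n$,

$$L_n(\hat{\mathbf X},x)>W\Big(\int_0^{1/\sigma^2}r_\gamma(x)\,d\gamma\Big)+c\,\sigma^2\frac{\log n}{n}.$$

*Remark:* For the worst denoiser, the minimax excess over (1) is thus $(1+o(1))\sigma^2\log n/n$. Theorem 3 in Section V shows that (1) is itself optimal. The first inequality in Theorem 1(a) also shows that the filter is safe. However badly $Q$ fits the data, the total expected squared error is at most $(n+1)\sigma^2$, compared with $n\sigma^2$ for the unprocessed observations.

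## III. Derivation of the Universal Filter

All our statements are invariant under scaling, so in derivations and proofs we take $\sigma=1$.

We begin by rewriting the order-$d$ filter of [4]. Let $z_t=(Y_{t-1},\dots,Y_{t-d+1})^T$, with $Y_i=0$ for $i\le0$, and let $\mathbf Y_t=(Y_t,z_t^T)^T$. Define

$$S_t=1+\min_a\Big\{\|a\|^2+\sum_{i\le t}(Y_i-a^Tz_i)^2\Big\},\tag{4}$$

and let $a_t$ be the minimizer. Before its projection step, the filter of [4] has coefficient vector $e_1-t(I+\sum_{i<t}\mathbf Y_i\mathbf Y_i^T)^{-1}e_1$, where $e_1$ is the first unit vector. By block inversion, its output is

$$Y_t-\sqrt{t\cdot\frac{t}{S_{t-1}}}\;\cdot\;\frac{Y_t-a_{t-1}^Tz_t}{\sqrt{S_{t-1}}}.\tag{5}$$

This is a gain, determined by past prediction performance, times a normalized prediction residual. Formula (3) defines both for an arbitrary predictor: $\rho_{t-1}$ replaces $t/S_{t-1}$, and a quantile transform replaces the residual.

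The particular choices in (3) make an unbiased estimate of the loss telescope.

**Definition 1:** Let $A_t=(t+1)\rho_t$ and $g_t(y)=\sqrt{A_{t-1}}\,H_t^{-1}(F_t(y))$.

Given the past, $g_t$ is bounded, increasing, and locally absolutely continuous. We use the version

$$g_t'(y)=\sqrt{A_{t-1}}\;\frac{\omega_t}{\omega_{t-1}}\;q_t(y\mid Y^{t-1})\Big(1-\frac{g_t(y)^2}{A_{t-1}}\Big)^{-(t-1)/2}\tag{6}$$

of its derivative. When no argument is shown, $g_t$ and $g_t'$ are evaluated at $Y_t$. The error of the filter is $\hat X_t^Q-x_t=N_t-g_t$.

**Lemma 1:** For every $t\ge1$:

(a) For every realization and every $h>0$,
$$A_{t-1}-g_t^2+2h\ge A_t\,(h/g_t')^{2/(t+1)}.$$

(b) The number $\delta_t=t\log(2\pi e)-2\log V_t$ lies in $[0,\log t+2]$. Moreover, $E[V_tQ(Y^t)]\le e^{t/2}$ and $EA_t<\infty$.

(c) We have $E[N_tg_t\mid Y^{t-1}]=E[g_t'\mid Y^{t-1}]$ and, for every $\eta>0$,
$$E\big[(1+\eta g_t')\exp(-\eta N_tg_t-\eta^2g_t^2/2)\mid Y^{t-1}\big]=1.$$

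*Proof:* See Appendix A. ∎

By Part (c), $1+g_t^2-2g_t'$ is an unbiased estimate of the loss at time $t$. This is Stein's estimate [17], and it takes the place of the estimated loss in [4]. Part (a) with $h=g_t'$ gives, on every sample path,

$$g_t^2-2g_t'\le A_{t-1}-A_t.\tag{7}$$

Combining a monotone transport with the arithmetic–geometric mean inequality goes back to Knothe [18]. Related transport arguments prove Talagrand's inequality [19] and sharp Sobolev inequalities [20].

## IV. Analysis

*Proof of Theorem 1(a):* By Lemma 1(b), $Eg_t^2\le EA_{t-1}<\infty$. Lemma 1(c) and (7) give

$$nL_n=\sum_{t=1}^nE(1+g_t^2-2g_t')\le n+A_0-EA_n=(n+1)(1-E\rho_n).$$

This is the first inequality. Write $D=D(P_x\|Q)$, and note that

$$-2E\log\big(V_nQ(Y^n)\big)=2D+\delta_n.\tag{8}$$

Suppose $2D+\delta_n\le nu+v$ with $u,v\ge0$. Then

$$nL_n\le(n+1)\big(1-e^{-(nu+v)/(n+1)}\big)\le n(1-e^{-u})+v+1,\tag{9}$$

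where the first step is Jensen's inequality, and the second uses $1-e^{-a-b}\le1-e^{-a}+b$ for $a,b\ge0$. Taking $u=2D/n$ and $v=\log n+2$ proves the second inequality. If $D=\infty$, it follows from $\rho_n\ge0$. ∎

*Proof of Theorem 1(b):* Put $\eta=\epsilon/(50K^2)$ and $h_t=\eta^{-1}\log(1+\eta g_t')$. Since $e^u-1\le ue^u$, we have $h_t/g_t'\ge e^{-\eta h_t}$. Lemma 1(a) therefore gives

$$A_{t-1}-g_t^2+2h_t\ge A_t-2\eta\rho_th_t .$$

Let $g$ and $N$ be the vectors with entries $g_t$ and $N_t$. When $\max_{t\le n}\rho_t\le K$, summing over $t$ yields

$$2\sum_th_t\ge\frac{\|g\|^2+A_n-1}{1+\eta K}\ge(1-\eta K)(\|g\|^2+n\rho_n)-1.\tag{10}$$

Each of the following inequalities fails with probability at most $e^{-\eta^2n}$:

$$-2N^Tg\le-2\sum_th_t+\eta\|g\|^2+2\eta n,\qquad\|N\|^2\le n(1+4\eta).\tag{11}$$

For the first, apply Markov's inequality to the product over $t$ of the variables in Lemma 1(c). For the second, use $P(\|N\|^2\ge n+2\sqrt{nu}+2u)\le e^{-u}$ [21].

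When (10), (11), and $\rho_n\le K$ hold, we obtain

$$\|N-g\|^2\le n(1-\rho_n)+1+7\eta K^2n+2\eta K\|g\|^2.\tag{12}$$

The right side is at most $2.14n+0.04\|g\|^2$, and $\|N\|^2\le1.08n$. Hence $\|g\|^2\le2\|N-g\|^2+2\|N\|^2$ implies $\|g\|^2\le7n$. The last two terms of (12) are then at most $21\eta K^2n\le\epsilon n$. This proves the probability bound.

If all $q_t\le(2\pi)^{-1/2}$, then $\delta_t\ge0$ gives $V_tQ(Y^t)\le e^{t/2}$, so $\rho_t\le e$. For general $Q$, Lemma 1(b) and Markov's inequality give $P(\rho_t>e^2)\le e^{-t/2}$. Thus $\sup_t\rho_t<\infty$ almost surely. The last assertion follows from the Borel–Cantelli lemma, applied for each integer $K$ and rational $\epsilon$. ∎

Theorem 2 needs two more lemmas. The first is a form of the likelihood bound for diffusion models [14]–[16].

**Lemma 2:** For every denoiser satisfying (2), there is a positive density $q$ on $\mathbb R^n$ such that

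$$D(P_x\|q)\le\frac n2\int_0^1r_\gamma(x)\,d\gamma\qquad\text{for all }x\in\mathbb R^n .$$

*Proof:* The denoiser defines an exponential supermartingale, whose logarithm we average given a sufficient statistic. See Appendix B. ∎

**Lemma 3:** Fix $0<\theta_0<1$. Let $\theta$ have density proportional to $(\theta-\theta_0)^2(1-\theta)^2$ on $[\theta_0,1]$. Given $\theta$, let the signal samples $X_t$ be independent $\mathcal N(0,1/\theta-1)$. Then:

(a) $I(\theta;Y^n)\le\frac12\log n+O(1)$.

(b) Uniformly over all filters,
$$nEL_n(\hat{\mathbf X},X^n)\ge nE(1-\theta)+(2\theta_0^2-o(1))\log n .$$

*Proof:* See Appendix C. ∎

*Proof of Theorem 2(a):* Let $q^{(j)}$ be the densities from Lemma 2, and put $Q=\sum_j\pi_jq^{(j)}$. Then $D(P_x\|Q)\le D(P_x\|q^{(j)})+\log(1/\pi_j)$. Apply Theorem 1(a) and use $0\le W'\le1$. ∎

*Proof of Theorem 2(b):* Let $f_\gamma$ be the conditional mean at SNR $\gamma$ under the prior of Lemma 3. It multiplies its argument by a number in $[0,\gamma/\theta_0]$, so (2) holds. Put $u=\int_0^1r_\gamma(X^n)\,d\gamma$.

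We use the I-MMSE formula [10, Th. 2]: for an input vector of finite variance, twice the mutual information equals the integral of the total MMSE over the SNR. It gives

$$nEu=2I(X^n;Y^n)=nE\log(1/\theta)+2I(\theta;Y^n).\tag{13}$$

Given $\theta$, no denoiser beats the conditional mean for that $\theta$, whose per-sample error integrates to $\log(1/\theta)$. Hence $E[u\mid\theta]\ge\log(1/\theta)$, and

$$
\begin{aligned}
E(1-e^{-u})&\le E(1-\theta)+E\big[\theta\,(u-\log(1/\theta))\big]\\
&\le E(1-\theta)+E\big[u-\log(1/\theta)\big]\\
&\le E(1-\theta)+\frac{\log n+O(1)}n .
\end{aligned}
$$

The first line is the tangent bound at $\log(1/\theta)$. The second follows by conditioning on $\theta\le1$. The third uses (13) and Lemma 3(a).

By Lemma 3(b), every filter therefore satisfies

$$E\big[L_n(\hat{\mathbf X},X^n)-W(u)\big]\ge(2\theta_0^2-1-o(1))\frac{\log n}n .$$

Choose $\theta_0$ with $2\theta_0^2-1>c$. Some realization of $X^n$ is then the required signal. ∎

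## V. Stochastic Setting

Stationary Gaussian signals attain (1). One might still hope for a better formula when the noncausal error curve is unlike that of a Gaussian signal, as it is for sparse or discrete signals. We now show that there is none.

Let $X$ be a random vector in $\mathbb R^k$ with $E\|X\|^2<\infty$. Let $\mathrm{mmse}(\gamma)$ be its noncausal MMSE per coordinate at SNR $\gamma$. Let $X^{(l)}\in\mathbb R^{kl}$ consist of $l$ independent copies of $X$. For every orthogonal matrix $U$, the signal $UX^{(l)}$ has the same curve $\mathrm{mmse}(\gamma)$. Its causal MMSE per coordinate, denoted $\mathrm{cmmse}(UX^{(l)})$, depends on $U$.

**Theorem 3:** For every such $X$,

$$\lim_{l\to\infty}\ \sup_{U\text{ orthogonal}}\mathrm{cmmse}\big(UX^{(l)}\big)=W\Big(\int_0^{1/\sigma^2}\mathrm{mmse}(\gamma)\,d\gamma\Big).$$

*Remark:* Thus (1) is the smallest upper bound on the causal MMSE that depends only on the noncausal curve, at every curve that can occur. The lower SNRs cannot be ignored. If $X$ is uniform on $M$ points of the line whose spacing tends to infinity, then $\mathrm{mmse}(1/\sigma^2)\to0$, while the limit in the theorem tends to $\sigma^2(1-M^{-2})$.

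For the proof, take $\sigma=1$. For a law $\mu$ on $\mathbb R$, let $m(\mu)$ and $i(\mu)$ be the MMSE and mutual information of the scalar channel with input law $\mu$. Let $\mu\oplus\mu'$ be the law of $(\xi+\xi')/\sqrt2$, where $\xi\sim\mu$ and $\xi'\sim\mu'$ are independent.

For a random signal $Z^n$ with noisy version $Y^n$, let $\mu_t$ be the conditional law of $Z_t$ given $Y^{t-1}$. The *prediction law* $\Pi$ is the distribution of $\mu_t$ when $t$ is drawn independently and uniformly from $\{1,\dots,n\}$. Conditioning on the past and using the chain rule, we get

$$\mathrm{cmmse}(Z^n)=E_\Pi m(\mu),\qquad\frac1nI(Z^n;Y^n)=E_\Pi i(\mu).\tag{14}$$

Define $\Delta(\Pi)=E\,m(\mu\oplus\mu')-E\,m(\mu)$, with $\mu,\mu'$ drawn independently from $\Pi$.

**Lemma 4:** Let $Z^n$ have finite variance and prediction law $\Pi$. For every $\epsilon>0$, some orthogonal transform of finitely many independent copies of $Z^n$ has causal MMSE at least $\mathrm{cmmse}(Z^n)+\frac12\Delta(\Pi)-\epsilon$.

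*Proof:* We stagger the copies in time and replace pairs of samples by their normalized sums and differences. See Appendix D. ∎

**Lemma 5:** Always $\Delta(\Pi)\ge0$. Suppose that $E_{\Pi_j}\int\xi^2\mu(d\xi)$ is bounded in $j$, that $E_{\Pi_j}i(\mu)=\bar I$ for all $j$, and that $\Delta(\Pi_j)\to0$. Then

$$\liminf_{j\to\infty}E_{\Pi_j}m(\mu)\ge1-e^{-2\bar I}.$$

*Proof:* Under any limit of the $\Pi_j$, the channel outputs are Gaussian with one common variance. See Appendix E. ∎

*Proof of Theorem 3:* Call any vector $UX^{(l)}$ a *scheme*. All schemes have the same second moment per coordinate and the same mutual information per coordinate, $\bar I$. By the I-MMSE formula, $2\bar I=\int_0^1\mathrm{mmse}(\gamma)\,d\gamma$.

Let $c^*$ be the supremum of cmmse over all schemes. Concatenating copies of a nearly optimal scheme, followed by a bounded number of leftover copies of $X$, shows that the limit in the theorem exists and equals $c^*$.

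For the upper bound, apply Theorem 1(a) with $Q$ equal to the output density of the scheme, and average over the signal. Since $W$ is concave, letting $l\to\infty$ gives $c^*\le1-e^{-2\bar I}$.

For the lower bound, take schemes with causal MMSEs $c_j\to c^*$ and prediction laws $\Pi_j$. An orthogonal transform of independent copies of a scheme is again a scheme. Lemma 4 therefore gives $\Delta(\Pi_j)\le2(c^*-c_j)\to0$. By (14) and Lemma 5, $c^*\ge1-e^{-2\bar I}$. ∎

The sum-and-difference step is a real analogue of Arıkan's transform [22], and the staggering follows the idea of diagonal layering [23]. Deducing Gaussianity from extremality under such a rotation is in the spirit of [24]. For Gaussian vectors, the same equalization is achieved by the geometric mean decomposition [25].

The theorem has a counterpart for sets of individual signals.

**Corollary 1:** Let $\mathcal K\subset\mathbb R^k$ be nonempty and compact. Let $C$ be the capacity of the $k$-dimensional Gaussian channel with inputs in $\mathcal K$. Then

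$$\lim_{l\to\infty}\ \sup_{U\text{ orthogonal}}\ \inf_{\hat{\mathbf X}}\ \sup_{x\in U\mathcal K^l}L_{kl}(\hat{\mathbf X},x)=\sigma^2\big(1-e^{-2C/k}\big).$$

*Proof:* A capacity-achieving input exists, and its output density $q^*$ satisfies $D(P_x\|q^*)\le C$ for all $x\in\mathcal K$ [26]. For the upper bound, apply Theorem 1(a) to the rotated product of $l$ copies of $q^*$. For the lower bound, apply Theorem 3 to that input. ∎

## VI. Discussion

### A. Algorithmic Description

At each time, (3) needs one value of the predictive distribution function, one value of the predictive density, and one quantile of a symmetric beta law. Apart from the predictor, it stores only $t$ and $\log Q(Y^t)$. Any sequential density model that supplies these values can be used directly.

For a general denoiser, the density in Lemma 2 is explicit, but its conditional densities require high-dimensional integration. Theorem 2 is therefore a statement about attainable error, with no bound on running time.

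### B. Requirements on the Denoiser and the Noise

Condition (2) holds whenever the denoiser has bounded output. A family satisfying $\|f_\gamma(y)\|\le C(1+\|y\|)$ for $\gamma\ge\gamma_0$ can be made to satisfy (2) by setting it to zero for $\gamma<\gamma_0$. That part of the integral then equals $\gamma_0\|x\|^2/n$.

Gaussian noise is an assumption of all three theorems. The FIR result of [4] allows other noise laws, so our results do not replace it in that setting.

### C. Comments on the Benchmark

For a particular source in a particular basis, the best filter can have an error well below (1). For example, causality costs nothing for an i.i.d. signal. We do not claim to match the best filter in every such case. Theorems 2 and 3 determine what can be guaranteed from noncausal performance alone.

## VII. Examples

### A. Denoisers with a Power-Law Rate

Suppose a denoiser satisfies $r_\gamma(x)\le c(x)\gamma^{-p(x)}$ for all $\gamma\le1/\sigma^2$, where $0\le p(x)<1$. Since $W(u)\le\sigma^2u$, Theorem 2(a) gives

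$$L_n(\hat{\mathbf X}^Q,x)\le\frac{c(x)\,\sigma^{2p(x)}}{1-p(x)}+\sigma^2\frac{\log n+3}n .$$

The filter inherits the rate, and any adaptivity to $c(x)$ and $p(x)$, with no multiplicative logarithm. For the usual exponent $p=2\alpha/(2\alpha+1)$ of smoothness $\alpha$, the bound grows by the factor $2\alpha+1$.

### B. Sparse Signals in Any Basis

Fix any orthonormal basis of $\mathbb R^n$, and let $b_i$ be the coefficients of $x$ in it. There is a filter such that, for all $x$,

$$nL_n\le\sum_{i=1}^n\min\Big\{b_i^2,\ 2\sigma^2\log\big((n+1)(2+b_i^2/\sigma^2)\big)\Big\}+\sigma^2(\log n+5).$$

This is a causal counterpart of the oracle inequality of [3], with the same leading factor $2\log n$ and an additional logarithm of the amplitude.

To prove it, take $\sigma=1$. Let $Q$ make the coefficients independent, each with density

$$q=\frac n{n+1}\,\varphi+\frac1{n+1}\,\kappa,$$

where $\varphi$ and $\kappa$ are the standard normal and Cauchy densities. Keeping only the first component bounds $D(\mathcal N(b,1)\|q)$ by $b^2/2+1/n$. Keeping only the second, and using Jensen's inequality and $\pi<\sqrt{2\pi e}$, bounds it by $\log((n+1)(2+b^2))$. Now apply Theorem 1(a).

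### C. FIR Filters

Finally, we recover logarithmic regret against FIR filters. For each $d$ there is a $Q$ such that, for all $n\ge2d$ and all $x$, with $P=\|x\|^2/n$,

$$L_n(\hat{\mathbf X}^Q,x)-\min_{w\in\mathbb R^d}\frac1n\sum_{t=1}^nE(x_t-w^T\mathbf Y_t)^2\le\sigma^2\,\frac{(d+1)\log\big((n+2)(1+P/\sigma^2)\big)+3}n.\tag{15}$$

Take $\sigma=1$. Let $Q$ be the mixture of the models $Y_t\sim\mathcal N(a^Tz_t,1/\lambda)$, where $\lambda$ has density $\frac12e^{-\lambda/2}$ on $(0,\infty)$ and $a\sim\mathcal N(0,I/\lambda)$. With $S_n$ as in (4) and $\Gamma_n=I+\sum_{t\le n}z_tz_t^T$, integration gives

$$Q(Y^n)=\big(\omega_n\sqrt{\det\Gamma_n}\;S_n^{\,n/2+1}\big)^{-1}.$$

Let $s^2=\min_a\frac1n\sum_tE(Y_t-a^Tz_t)^2$, with minimizer $a^*$. Then $1\le s^2\le1+P$. The FIR filter $Y_t-v^T\mathbf Y_t$ has MSE

$$1-2v_1+\frac1n\sum_tE(v^T\mathbf Y_t)^2\ge1-2v_1+v_1^2s^2\ge1-1/s^2 .$$

The noise alone gives $ns^2\ge(n-d+1)(1+\|a^*\|^2)$, so $ES_n\le(n+2)s^2$. By the inequalities of Hadamard and Jensen, $E\log\det\Gamma_n\le(d-1)\log(1+n(1+P))$. Hence (8) gives

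$$2D+\delta_n\le n\log s^2+(d+1)\log\big((n+2)(1+P)\big)+2,$$

and (9) proves (15).

## VIII. Concluding Remarks and Future Work

In white Gaussian noise, Wiener's relation between causal and noncausal error remains valid as an upper bound for nonlinear denoisers and individual signals. An explicit filter achieves it with an asymptotically optimal overhead, and no better bound can be based on the noncausal MMSE curve alone.

Three questions remain open here. The first is which denoisers can be made causal in polynomial time. The second is whether, for stationary signals, the orthogonal transforms in Theorem 3 can be replaced by time-invariant all-pass filters. The third is what takes the place of (1) for non-Gaussian noise.

## Appendix

### A. Proof of Lemma 1

(a) For $t=1$, (6) gives $A_1=4q_1(Y_1)=2g_1'$, and the claim reduces to $g_1^2\le A_0$.

For $t\ge2$, the left side is the sum of $t-1$ copies of $(A_{t-1}-g_t^2)/(t-1)$ and two copies of $h$. By the arithmetic–geometric mean inequality, it is at least

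$$(t+1)\Big[\Big(\frac{A_{t-1}-g_t^2}{t-1}\Big)^{t-1}(g_t')^2\Big]^{1/(t+1)}(h/g_t')^{2/(t+1)} .$$

By (6), the bracket equals

$$\frac{A_{t-1}^t\,\omega_t^2\,q_t(Y_t\mid Y^{t-1})^2}{(t-1)^{t-1}\,\omega_{t-1}^2}.$$

Since $A_{t-1}^t=t^t(t-1)^{t-1}\omega_{t-1}^2Q(Y^{t-1})^2$, this is $(V_tQ(Y^t))^2$. The claim follows.

(b) We have $\delta_t=2\log\Gamma(t/2+1)-t\log(t/(2e))$, where $\Gamma$ is the gamma function. Stirling's bounds give

$$\log(\pi t)\le\delta_t\le\log(\pi t)+\frac1{3t}\le\log t+2 .$$

The density of $Y^t$ is at most $(2\pi)^{-t/2}$, so $E[V_tQ(Y^t)]\le V_t(2\pi)^{-t/2}\le e^{t/2}$. Since $2/(t+1)\le1$, it follows that $EA_t<\infty$.

(c) Condition on the past. The first identity is Gaussian integration by parts, which applies because $g_t$ is bounded and absolutely continuous with integrable derivative. The second expectation equals

$$\int\varphi\big(z+\eta g_t(x_t+z)\big)\big(1+\eta g_t'(x_t+z)\big)\,dz .$$

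This is one, because $z\mapsto z+\eta g_t(x_t+z)$ is an increasing, absolutely continuous bijection of $\mathbb R$. ∎

### B. Proof of Lemma 2

Under $\mathbb P_x$, let $(\xi_\gamma)_{0\le\gamma\le1}$ be a Brownian motion in $\mathbb R^n$ with drift $x$. Then $\xi_1\sim P_x$ and $\xi_\gamma/\gamma\sim\mathcal N(x,I/\gamma)$. By the Cameron–Martin formula,

$$d\mathbb P_x/d\mathbb P_0=\exp\big(x^T\xi_1-\|x\|^2/2\big).\tag{16}$$

Put $\beta_\gamma=f_\gamma(\xi_\gamma/\gamma)$. By (2), $\|\beta_\gamma\|\le C_f(1+\|\xi_\gamma\|)$. Hence

$$R=\int_0^1\beta_\gamma^T\,d\xi_\gamma-\frac12\int_0^1\|\beta_\gamma\|^2d\gamma$$

is square integrable under every $\mathbb P_x$.

Let $s(y)$ be a finite version of $\mathbb E_0[R\mid\xi_1=y]$, and set $\tilde q(y)=(2\pi)^{-n/2}e^{-\|y\|^2/2+s(y)}$. Under $\mathbb P_0$, the variable $e^R$ is the terminal value of a positive local martingale started at one. Jensen's inequality gives

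$$\int\tilde q=\mathbb E_0e^{s(\xi_1)}\le\mathbb E_0e^R\le1 .$$

The density (16) depends only on $\xi_1$, so $\mathbb E_xs(\xi_1)=\mathbb E_xR$. Under $\mathbb P_x$, the martingale part of the stochastic integral has mean zero. Therefore

$$\mathbb E_xR=\int_0^1\mathbb E_x\Big[\beta_\gamma^Tx-\frac12\|\beta_\gamma\|^2\Big]d\gamma=\frac{\|x\|^2}2-\frac n2\int_0^1r_\gamma(x)\,d\gamma .$$

With $q=\tilde q/\int\tilde q\ge\tilde q$, we obtain $D(P_x\|q)\le\|x\|^2/2-\mathbb E_xs(\xi_1)$, which is the claim. ∎

### C. Proof of Lemma 3

(a) Given $\theta$, the $Y_t$ are independent $\mathcal N(0,1/\theta)$. Divide $[\theta_0,1]$ into $\lceil\sqrt n\rceil$ equal intervals, and let $J$ be the one containing $\theta$. Within an interval, the relative entropy between any two laws of $Y^n$ is $n\cdot O(1/n)$. Thus

$$I(\theta;Y^n)\le H(J)+I(\theta;Y^n\mid J)\le\tfrac12\log n+O(1).$$

(b) Given $\theta$ and $Y^t$, the variable $X_t$ has mean $(1-\theta)Y_t$ and variance $1-\theta$. Since $Y_t\ne0$ almost surely, any filter can be written as $\hat X_t=(1-\hat\theta_t)Y_t$. Then

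$$E(X_t-\hat X_t)^2=E(1-\theta)+E\big[Y_t^2(\hat\theta_t-\theta)^2\big].$$

Condition on $Y_t=y$. The density of $\theta$ is multiplied by a smooth positive function. It therefore still vanishes at both endpoints and has finite Fisher information $J_y$. The samples $Y^{t-1}$ have Fisher information $(t-1)/(2\theta^2)\le t/(2\theta_0^2)$.

For such a prior, the van Trees inequality [27] bounds the mean-squared error from below by the reciprocal of the sum of the prior information and the mean sample information. Hence

$$E\big[Y_t^2(\hat\theta_t-\theta)^2\big]\ge\varepsilon_t\triangleq E\Big[\frac{Y_1^2}{t/(2\theta_0^2)+J_{Y_1}}\Big].$$

By monotone convergence, $t\varepsilon_t\to2\theta_0^2EY_1^2\ge2\theta_0^2$. Summing over $t\le n$ completes the proof. ∎

### D. Proof of Lemma 4

Fix $T\ge n$. At each of the stages $1,\dots,T$, start $2n$ new independent copies of $Z^n$. A copy started at stage $a$ delivers its $i$th coordinate at stage $a+i-1$.

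Call the stages $n,\dots,T$ *full*. A full stage delivers $2n$ coordinates of each index $i$, all from different copies. Arrange them in $n^2$ ordered pairs so that each index pair $(i,j)$ occurs once. Replace each pair $(Z_i,Z_j')$ by

$$(Z_i+Z_j')/\sqrt2,\qquad(Z_i-Z_j')/\sqrt2,$$

listed consecutively in that order. Leave the coordinates of the other stages unchanged, and list everything stage by stage. This is an orthogonal transform of the $2nT$ copies.

The noise is rotation invariant, so we may generate the observations by applying the same transform to noisy versions of the copies. When a pair is reached, the past observations are equivalent to an initial segment of each noisy copy. For the two copies in the pair, these segments have lengths $i-1$ and $j-1$. Given the past, $Z_i$ and $Z_j'$ are thus independent with laws $\mu_i$ and $\mu_j'$.

The sum is estimated from its own noisy version, with error $m(\mu_i\oplus\mu_j')$. The difference is estimated with both noisy samples available, with error $\frac12(m(\mu_i)+m(\mu_j'))$. Averaging over the pairs, the expected error per coordinate in a full stage is

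$$\tfrac12E\,m(\mu\oplus\mu')+\tfrac12E\,m(\mu)=\mathrm{cmmse}(Z^n)+\tfrac12\Delta(\Pi).$$

Full stages contain a fraction $(T-n+1)/T$ of all coordinates. Taking $T$ large proves the lemma. ∎

### E. Proof of Lemma 5

Let $p_\mu=\mu*\varphi$ be the output density for the input law $\mu$, and put $\psi_\mu=-p_\mu'/p_\mu$. Then $\psi_\mu(Y)=E[N\mid Y]$, and

$$m(\mu)=1-\int(p_\mu')^2/p_\mu .$$

We use this formula to define $m$ for all laws $\mu$.

*Step 1: Continuity.* If $\mu_j\to\mu$ weakly, then $p_{\mu_j}$ and $p'_{\mu_j}$ converge pointwise. By the Cauchy–Schwarz inequality,

$$p_{\mu_j}'(y)^2/p_{\mu_j}(y)\le\int(y-\xi)^2\varphi(y-\xi)\,\mu_j(d\xi).$$

The right side converges pointwise, and both it and its limit have integral one. By generalized dominated convergence, $m$ is weakly continuous. The operation $\oplus$ is also weakly continuous. Hence

$$\Delta_0(\mu,\mu')=m(\mu\oplus\mu')-\tfrac12\big(m(\mu)+m(\mu')\big)$$

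is bounded and continuous, and $\Delta(\Pi)=E\Delta_0(\mu,\mu')$.

*Step 2: The equality case.* Let $Y,Y'$ be independent outputs for $\mu,\mu'$. Following [28], compare the estimates of $(N+N')/\sqrt2$ from $Y+Y'$ and from $(Y,Y')$. This gives

$$\Delta_0(\mu,\mu')=\tfrac12E\,\mathrm{Var}\big(\psi_\mu(Y)+\psi_{\mu'}(Y')\mid Y+Y'\big)\ge0 .$$

Suppose equality holds. Since $(Y,Y')$ has a positive density, the smooth function $\psi_\mu(y)+\psi_{\mu'}(y')$ depends only on $y+y'$. Thus $\psi_\mu'(y)=\psi_{\mu'}'(y')$ for all $y,y'$. Both functions are then affine with the same slope, so $p_\mu$ and $p_{\mu'}$ are Gaussian with the same variance.

*Step 3: Passage to the limit.* Choose a subsequence along which $E_{\Pi_j}m$ tends to its lower limit. For each $b$, the laws with second moment at most $b$ form a weakly compact set. By Markov's inequality the $\Pi_j$ are tight, so we may assume that $\Pi_j\to\Pi$ weakly.

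Step 1 gives $\Delta(\Pi)=0$. By Step 2, two independent draws from $\Pi$ almost surely have Gaussian outputs of equal variance. That variance is therefore a constant $v$, and

$$\lim_jE_{\Pi_j}m(\mu)=E_\Pi m(\mu)=1-1/v,\qquad E_\Pi i(\mu)=\tfrac12\log v.\tag{17}$$

*Step 4: The information.* Let $\ell(y)=\frac12e^{-|y|}$. Then

$$i(\mu)=\log2-\tfrac12\log(2\pi e)+\int|y|\,p_\mu(y)\,dy-D(p_\mu\|\ell).$$

The averaged laws $E_{\Pi_j}p_\mu$ converge weakly to $E_\Pi p_\mu$ and have bounded second moments, so their first absolute moments converge. The map $\mu\mapsto D(p_\mu\|\ell)$ is nonnegative and weakly lower semicontinuous. It follows that

$$\bar I=\limsup_jE_{\Pi_j}i(\mu)\le E_\Pi i(\mu).$$

By (17), $v\ge e^{2\bar I}$, which proves the lemma. ∎
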